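\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}_n}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\Large The Exact Limit of Matrix Completion from $O(n)$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a rank-$k$ $n\times n$ matrix can be recovered from $dn$ noiseless entries, when $d$ is fixed and the positions may be chosen by any non-adaptive randomized scheme. For bounded rank, condition number and incoherence parameter $\mu_0$, Gamarnik, Li and Zhang \cite{GLZ} obtained relative Frobenius error $\epsilon$ from $O(n\log^2(1/\epsilon))$ entries sampled along random regular graphs.

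We determine the limiting minimax squared relative error exactly, for every integer $d$ above a polynomial in these three parameters. It equals $1-(1-\pi_d)^2$, where $\pi_d$ is the extinction probability of site percolation with density $1/(\mu_0k)$ on the $d$-regular tree. This locates the sample complexity of $\epsilon$-approximation to within about one entry per row. A single random regular graph is an exactly optimal sampling scheme. Every optimal scheme is almost regular, and uniform sampling has a strictly worse error exponent.

The lower bound comes from an extremal inequality for percolation on arbitrary bipartite graphs. The matching upper bound is information theoretic. It shows that no incoherent matrix is harder to complete than a randomly signed block diagonal one.
\end{abstract}

\section{Introduction}

In matrix completion one chooses a set $\Omega\subseteq[n]\times[n]$, observes the entries of an unknown rank-$k$ matrix $M$ on $\Omega$, and estimates the rest. We call $\hat M$ an $\epsilon$-approximation if $\|\hat M-M\|_F\le\epsilon\|M\|_F$. Throughout, the rank $k$, the bound $\kappa$ on the condition number and the incoherence parameter $\mu_0$ are fixed as $n\to\infty$, and $p=1/(\mu_0k)$.

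Exact recovery is now understood up to constant factors. Under uniform sampling, Cand\`es and Tao \cite{CT} proved a lower bound of order $\mu_0kn\log n$, which was matched by Hariri \cite{Ha} and Yan et al.\ \cite{Yan}. If any non-adaptive scheme is allowed and success probability $9/10$ is enough, the optimal order for $k\ge2$ is $\mu_0kn\log k$ \cite[Corollary 3]{Hb}; see also \cite{XJZ}. Lower bounds for exact recovery do not limit the Frobenius error, since one wrong entry counts as a failure.

Approximate recovery from $O(n)$ entries goes back to Keshavan, Montanari and Oh \cite{KMO08,KMO10}. For random matrices and $dn$ uniform samples, \cite{KMO08} gives a lower bound on the error that is exponentially small in $d$, and an upper bound that is polynomially small. For random matrices of rank one without zero entries, it also expresses the optimal error through the giant component of the sampling graph. That formula is the closest precedent for ours. Gamarnik, Li and Zhang \cite{GLZ} treated all incoherent matrices. Their Thresholded Alternating Minimization algorithm ($\mathcal{TAM}$) samples a union of random regular graphs and finds an $\epsilon$-approximation with high probability (w.h.p.) from $O(n\log^2(1/\epsilon))$ entries.

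We determine how far this sample bound can be improved. As $\epsilon\to0$, the number of entries needed by the best scheme and the best estimator is
\begin{equation}\label{eq:complexity}
n\left(\frac{\log(2/\epsilon^2)}{\log(1/(1-p))}+O(1)\right).
\end{equation}
Thus one of the two logarithms can be removed and the other cannot. This follows from a formula for the minimax risk which, as $n\to\infty$, is exact at each large fixed degree $d$. Regular graphs were adopted in \cite{GLZ} to simplify the analysis. The formula shows that they are optimal among all non-adaptive schemes. Table~\ref{tab} compares these results.

\begin{table}[ht]
\centering
\caption{Sample complexity of noiseless completion. In the third and fourth rows the constants depend on the parameters of $M$. Our estimator is not claimed to be efficient.}
\label{tab}
\vspace{4pt}
{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccc}
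\hline
Work & Sampling & Guarantee & Entries\\
\hline\hline
\cite{CT,Ha,Yan} & uniform & exact, w.h.p. & $\Theta(\mu_0kn\log n)$\\
\cite{Hb}, $k\ge2$ & best scheme & exact, probability $9/10$ & $\Theta(\mu_0kn\log k)$\\
\cite{KMO10} & uniform & error $\epsilon$, w.h.p. & $O(n/\epsilon^2)$\\
\cite{GLZ} & regular graphs & error $\epsilon$, w.h.p. & $O(n\log^2(1/\epsilon))$\\
This paper & best scheme & error $\epsilon$, w.h.p. & equal to \eqref{eq:complexity}\\
\hline
\end{tabular}}
\end{table}

Our hard example is a randomly signed and permuted version of the block diagonal matrices of \cite{CT}. An entry of a block can be recovered only if its row and column are connected by samples inside that block. We show that no bipartite graph of average degree $d$ keeps asymptotically more pairs connected under site percolation than a random regular one.

Most of the work goes into showing that no other matrix is harder. We first prove that the samples determine the factors of $M$ exactly, outside small clusters of rows and columns that can themselves be identified. This leaves an estimation problem on a tree. There, most matrices are easier than the block example already in the first-order term $(1-p)^d$. Matrices built from $2\times2$ Hadamard blocks are an exception. We separate them from the block example in the second-order term, by a factor $2/3$.

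Section~\ref{sec:form} sets up the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:analysis} contains the proofs, apart from three lemmas proved in the appendices. Section~\ref{sec:concl} lists open questions.

We end the introduction with notation. The Euclidean norm of a vector is $|\cdot|$. We identify $\Omega$ with a bipartite graph whose $2n$ vertices are the rows and the columns, and write $i\sim j$ for adjacency. Statements made w.h.p.\ hold with probability $1-o(1)$ as $n\to\infty$, uniformly in $M$. We will use the standard fact that the $d$-ary tree has
\begin{equation}\label{eq:trees}
\frac1s\binom{ds}{s-1}\le(\mathrm ed)^{s-1}
\end{equation}
subtrees with $s$ vertices containing the root.

\section{Problem Formulation and Assumptions}\label{sec:form}

Let $M=U\Sigma V^T\in\R^{n\times n}$ have rank $k$ and singular values $\sigma_1\ge\dots\ge\sigma_k$. Let $\cM$ be the set of such matrices that satisfy the following two conditions.
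\begin{itemize}
\item \textbf{Incoherence.} Every row of $U$ and of $V$ has squared norm at most $\mu_0k/n=1/(pn)$.
\item \textbf{Conditioning.} $\sigma_1\le\kappa\sigma_k$.
\end{itemize}
Here $\mu_0,\kappa\ge1$. We exclude the trivial case $\mu_0=k=1$, so $p<1$. For convenience $n$ is a multiple of $k$.

A second result of \cite{GLZ} needs only $O(n\log(1/\epsilon))$ entries under an additional hypothesis, Assumption~2 there. It asks that, for a fixed $\delta<1$, the Gram matrix of $d$ random rows of $\sqrt{n/d}\,U$ be within $\delta$ of $I$ w.h.p. We do not impose it, because for fixed $d$ and $k\ge2$ no matrices satisfy it. Indeed, fix $r>0$ with $r^2<1-\delta$. The rows of $\sqrt n\,U$ are bounded, so some ball of radius $r$ contains a constant fraction of them. With probability bounded away from zero, all $d$ rows fall in this ball. A unit vector orthogonal to its center then shows that the Gram matrix has an eigenvalue at most $r^2$.

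A \emph{sampling scheme} is a distribution of $\Omega$ that does not depend on $M$. An \emph{estimator} is a possibly randomized function $\hat M$ of $\Omega$ and the observed entries. Both may depend on $k,\mu_0,\kappa$. The loss is
\[
\cL=\|\hat M-M\|_F^2/\|M\|_F^2 .
\]

Let $\mathbb G_d(n,n)$ be the uniformly random bipartite $d$-regular graph. We call a bipartite $d$-regular graph an \emph{expander} if the second singular value of its biadjacency matrix is at most $3\sqrt d$. For $d\ge3$, $\mathbb G_d(n,n)$ is an expander w.h.p.\ \cite[Corollary 1.6]{Puder}. Expanders have two standard properties.
\begin{itemize}
\item $P1$\quad If vectors $X_i$ indexed by one side sum to zero, then $\sum_j|\sum_{i\sim j}X_i|^2\le9d\sum_i|X_i|^2$.
\item $P2$\quad A set of $s$ vertices spans at most $(ds/(4n)+3\sqrt d/2)\,s$ edges.
\end{itemize}

Finally, consider the infinite $d$-regular tree. Declare the root open, and open each other vertex independently with probability $p$. Let $C$ be the open cluster of the root, and set
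\[
\pi_d=\PP(|C|<\infty),\qquad R_d=1-(1-\pi_d)^2 .
\]
Thus $\pi_d=(1-p+pu)^d$, where $u$ is the smallest solution in $[0,1]$ of $u=(1-p+pu)^{d-1}$. Write
\[
q=(1-p)^d,\qquad q_1=(1-p)^{d-1},\qquad \xi=\mathrm edp(1-p)^{d-2}.
\]
A subtree with $s$ vertices has $(d-2)s+2$ outside neighbors, so \eqref{eq:trees} gives $\PP(|C|=s)\le q\xi^{s-1}$. For $\xi<1$, this bound and the clusters of sizes one and two give
\begin{equation}\label{eq:pi}
q+dpq_1^2\le\pi_d\le q/(1-\xi).
\end{equation}

\section{Main Results}\label{sec:main}

We begin with the hard example. Let $m=\lceil pn\rceil$. Choose uniformly and independently disjoint sets of rows $A_1,\dots,A_k$ and disjoint sets of columns $B_1,\dots,B_k$, all of size $m$. Give each row and each column an independent uniform sign. Let $M_{ij}$ be the product of the signs of $i$ and $j$ if $(i,j)\in A_t\times B_t$ for some $t$, and zero otherwise. This \emph{random block matrix} belongs to $\cM$, has condition number one, and satisfies $\|M\|_F^2=km^2$.

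We measure the irregularity of a sample by
\[
\Delta(\Omega)=\frac1{2n}\sum_v|\deg v-d| .
\]

\begin{theorem}\label{thm:lower}
Let $d$ be a positive integer with $100d^2(1-p)^{d-2}\le p$, and let $M$ be the random block matrix. For every sampling scheme with $|\Omega|\le dn$ and every estimator,
\[
\E\,\cL\ \ge\ R_d+\tfrac14p^2q_1\,\E\,\Delta(\Omega)-o(1).
\]
The term $o(1)$ does not depend on the scheme or the estimator.
\end{theorem}

The hypothesis holds once $d$ exceeds an absolute constant times $\mu_0k\log(2\mu_0k)$.

Next we describe an estimator that attains the bound. Given a factorization $M_{ij}=\ip{a_i}{b_j}$ with $a_i,b_j\in\R^k$, we call $a_i$ and $b_j$ the \emph{labels} of row $i$ and column $j$. A vertex set $S$ is a \emph{stopping set} if, for each $v\in S$, the labels of the neighbors of $v$ outside $S$ fail to span $\R^k$. The notion is adapted from erasure decoding \cite{DPTRU}. It does not depend on the factorization. Unions and connected components of stopping sets are stopping sets. Put $\ell=\lceil\log_2n\rceil$, and let $Z(M)$ be the union of the connected stopping sets with fewer than $\ell$ vertices.

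Given a vertex set $Z$, the \emph{view} from a vertex $v\notin Z$ is its label. The view from $v\in Z$ consists of the component of $v$ in $Z$, rooted at $v$, the edges that meet this component, the entries of $M$ on those edges, and the labels of the outside neighbors of the component. A \emph{decoder} maps a view that is a tree to an estimate of the label of its root. On other views it returns zero. Section~\ref{sec:tree} assigns a decoder to each pair $\hat\nu$ of distributions of row and column labels.

\medskip
\noindent\textbf{The estimator.}
\begin{enumerate}
\item Find any $M'\in\cM$ that agrees with the observations, factor it, and compute $Z=Z(M')$.
\item Draw $J$ rows and $J$ columns independently and uniformly, and discard those in $Z$. Change the factorization so that the first $k$ linearly independent row labels retained are the standard basis. Let $\hat\nu$ be the pair of empirical distributions of the retained labels.
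\item Apply the decoder assigned to $\hat\nu$ to the view from each vertex. This gives $\hat a_i$ and $\hat b_j$.
\item Output the projection of the matrix $(\ip{\hat a_i}{\hat b_j})_{ij}$ onto the ball $\{X:\|X\|_F\le2\|M'\|_F\}$.
\end{enumerate}
If $\Omega$ is not an expander or Step 2 is impossible, the output is zero.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Let $d$ be an integer with
\begin{equation}\label{eq:d}
d\ge(2\mu_0k\kappa)^{C_0},
\end{equation}
let $\Omega$ be distributed as $\mathbb G_d(n,n)$, and let $J\to\infty$ slowly enough with $n$. Then, uniformly over $M\in\cM$, the estimator satisfies $\E\,\cL\le R_d+o(1)$, and $\cL\le R_d+\gamma$ w.h.p.\ for every fixed $\gamma>0$.
\end{theorem}

For large $C_0$, \eqref{eq:d} implies the hypothesis of Theorem~\ref{thm:lower}. The two theorems combine as follows.

\begin{corollary}\label{cor}
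Let $d$ be an integer satisfying \eqref{eq:d}.
\begin{enumerate}
\item[(a)] With the infimum taken over all schemes with $|\Omega|\le dn$ and all estimators,
\[
\lim_{n\to\infty}\ \inf\ \sup_{M\in\cM}\E\,\cL=R_d .
\]
In any scheme attaining this limit, w.h.p.\ all but $o(n)$ rows and columns contain exactly $d$ samples.
\item[(b)] If $R_{d+1}<\epsilon^2<R_d$, an $\epsilon$-approximation can be found w.h.p.\ from $(d+1)n$ entries, and cannot be found w.h.p.\ from $dn$ entries.
\item[(c)] Under uniform sampling of $dn$ entries, every estimator has worst-case expected loss at least $\mathrm e^{-pd}-o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) and the first half of (b) are immediate. Suppose that $\cL\le\epsilon^2$ w.h.p.\ with $dn$ entries. Projecting $\hat M$ onto the ball of radius $\sqrt k\,m$ gives $\E\,\cL\le\epsilon^2+o(1)$ for the random block matrix, so $\epsilon^2\ge R_d$. For (c), a row of $A_t$ has no sample in $B_t$ with probability $\mathrm e^{-pd}+o(1)$, and its sign is then independent of the observations.
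\end{proof}

By \eqref{eq:pi}, $R_d/(1-p)^d\to2$ as $d\to\infty$, which gives \eqref{eq:complexity}. By (c), uniform sampling needs more entries than the optimum by a factor of at least $p^{-1}\log(1/(1-p))$ as $\epsilon\to0$. For $\mu_0k=2$ this factor is about $1.39$.

\section{Analysis of the Minimax Risk}\label{sec:analysis}

\subsection{Percolation on an arbitrary sample. Proof of Theorem \ref{thm:lower}}

Condition on $\Omega$, and reveal the sets $A_t,B_t$ to the estimator. Suppose that $i\in A_t$ and $j\in B_t$ lie in different components of the graph induced on $A_t\cup B_t$. Reversing all signs in the component of $i$ preserves the observations and negates $M_{ij}$. So this entry has conditional mean squared error at least one. Call the vertices of $A_1\cup B_1$ open. By symmetry between the blocks,
\begin{equation}\label{eq:pairs}
\E\,\cL\ge\frac1{n^2}\sum_{i,j}\PP(\text{no open path joins $i$ and $j$}\mid i,j\text{ open}).
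\end{equation}

Call a vertex \emph{regular} if its degree is $d$. Fix an integer $L\ge2$. For an open vertex $v$, define two disjoint events:
\begin{itemize}
\item $I_v$: $\deg v\le L$ and $v$ has no open neighbor;
\item $H_v$: the open cluster of $v$ has between $2$ and $L$ vertices, and every vertex in it or adjacent to it is regular.
\end{itemize}
The regularity requirement prevents vertices of large degree from correlating these events. Let $f_v$ be the probability of $I_v\cup H_v$ when $v$ is open and the other vertices are opened independently with probability $p$.

\begin{lemma}\label{lem:perc}
Under the hypotheses of Theorem~\ref{thm:lower},
\[
\frac1{2n}\sum_vf_v\ \ge\ \PP(|C|\le L)-(1-p)^L+\tfrac14p^2q_1\Delta(\Omega).
\]
\end{lemma}

We first deduce the theorem from the lemma.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $B(v)$ be the set of vertices reached from $v$ by paths of length at most $L$ that consist of regular vertices. Let $W(v)$ consist of $v$, the set $B(v)$ and, if $\deg v\le L$, the neighbors of $v$. The states on $W(v)$ determine $I_v\cup H_v$, and on this event the cluster of $v$ lies in $W(v)$.

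The sets $W(v)$ have bounded size. Moreover, $W(i)\cap W(j)=\emptyset$ for all but $O(n)$ pairs of a row $i$ and a column $j$. Indeed, $i$ and $j$ have no common neighbor, and at most $dn$ pairs are adjacent. For each $i$, only boundedly many $j$ have $W(j)\cap B(i)\ne\emptyset$, because $B(i)$ consists of boundedly many regular vertices. The same holds with $i$ and $j$ exchanged.

Given that $i$ and $j$ are open, the states of boundedly many other vertices are asymptotically independent with density $p$. So for a pair with disjoint sets, the summand in \eqref{eq:pairs} is at least $1-(1-f_i)(1-f_j)-o(1)$. The inequality of arithmetic and geometric means, applied to the row and column averages, gives
\[
\E\,\cL\ge1-\Big(1-\frac1{2n}\sum_vf_v\Big)^2-o(1).
\]
Apply Lemma~\ref{lem:perc} and let $L\to\infty$ slowly. With $\beta=p^2q_1\Delta(\Omega)/4$, the right side is at least $R_d+\beta(2-2\pi_d-\beta)-o(1)$. The hypothesis on $d$, \eqref{eq:pi} and $\Delta(\Omega)\le2d$ give $\pi_d\le1/4$ and $\beta\le1/2$. Averaging over $\Omega$ completes the proof.
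\end{proof}

\subsubsection{Proof of Lemma \ref{lem:perc}}

We show that irregular degrees create more isolated vertices than they can save in larger clusters. The sequence $h\mapsto(1-p)^h$ is convex, and its increments on the two sides of $d$ are $-pq_1$ and $-pq$. Hence, for integers $h\ge0$,
\[
(1-p)^h\ge q-\tfrac12p(q+q_1)(h-d)+\tfrac12p^2q_1|h-d| .
\]
The average degree is at most $d$, so
\begin{equation}\label{eq:iso}
\frac1{2n}\sum_v\PP(I_v)\ge q-(1-p)^L+\tfrac12p^2q_1\Delta(\Omega).
\end{equation}

For $H_v$ we use the covering coupling of Benjamini and Schramm \cite{BS}. Consider the tree of non-backtracking walks from $v$. Explore the cluster of $v$ in $\Omega$. When a vertex is first examined, give it the state of the tree vertex corresponding to the path by which it was reached. Then the cluster in $\Omega$ lies in the image of the cluster in the tree, and one is a singleton exactly when the other is.

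On each walk, mark the first irregular vertex, and replace everything below the marks so as to obtain the $d$-regular tree. Let $\bar C$ denote $C$ together with its neighbors. If $2\le|C|\le L$ and $\bar C$ contains no mark, then $H_v$ occurs. For a tree vertex $w$ at depth $h$, put $g(h)=\PP(2\le|C|<\infty,\ w\in\bar C)$. Then
\begin{equation}\label{eq:marks}
\PP(H_v)\ge\PP(2\le|C|\le L)-\sum_{w\text{ marked}}g(\text{depth of }w).
\end{equation}
Since $|\bar C|\le d|C|$ when $|C|\ge2$, and since $\xi\le1/4$,
\[
\chi:=g(0)+\sum_{h\ge1}d(d-1)^{h-1}g(h)\le\sum_{s\ge2}dsq\xi^{s-1}\le4dq\xi\le\tfrac18p^2q_1 .
\]
The last inequality is equivalent to $32\mathrm ed^2q_1\le p$, which holds by hypothesis.

Now sum \eqref{eq:marks} over $v$. An irregular vertex $w$ of $\Omega$ produces one mark at depth zero. Reversing the walks shows that it produces at most $\deg w\,(d-1)^{h-1}$ marks at depth $h\ge1$. Its total contribution is at most $\chi\max(1,\deg w/d)\le2\chi|\deg w-d|$. Therefore
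\[
\frac1{2n}\sum_v\PP(H_v)\ge\PP(2\le|C|\le L)-\tfrac14p^2q_1\Delta(\Omega).
\]
Adding \eqref{eq:iso} proves the lemma. \qed

\subsection{Reduction to a tree. Proof of Theorem \ref{thm:upper}}

From now on $d$ satisfies \eqref{eq:d} with $C_0$ large, and $\delta_0=144/(p^2d)\le p/2$.

\begin{lemma}\label{lem:core}
Suppose that $M,M'\in\cM$ agree on an expander. Then they have factorizations whose labels differ at no more than $\delta_0n$ vertices.
\end{lemma}

Fix a factorization of $M$. Let $a$ and $b$ denote the labels of an independent uniform row and column. The \emph{labeled tree} is the infinite $d$-regular tree whose levels are alternately rows and columns. Its vertices carry independent copies of $a$ and $b$, and each edge carries the inner product of the labels at its ends. Views in this tree are taken with respect to the union of all finite connected stopping sets.

\begin{lemma}\label{lem:stop}
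Fix $M\in\cM$, a vertex $v$ and $1\le s\le\delta_0n$. The probability that $\mathbb G_d(n,n)$ is an expander in which $v$ lies in a connected stopping set of size $s$ is at most $K_d4^{-s}$, where $K_d$ depends only on $d$. In the labeled tree, the root lies in a connected stopping set of size $s$ with probability at most $4^{-s}$, for every $s\ge1$.
\end{lemma}

These lemmas are proved in Appendices \ref{ap:core} and \ref{ap:stop}. They show that the choice of $M'$ does not affect the views.

\begin{proposition}\label{prop:Z}
W.h.p., every $M'\in\cM$ that agrees with $M$ on $\Omega$ satisfies $Z(M')=Z(M)$, and the two matrices have factorizations whose labels agree outside this set.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:stop}, w.h.p.\ $\Omega$ is an expander and $M$ has no connected stopping set with size in $[\ell,\delta_0n]$. Assume this. Let $D$ be the set where the labels given by Lemma~\ref{lem:core} differ. For $v\in D$, the difference of its two labels is a nonzero vector orthogonal to the labels of all its neighbors outside $D$. Thus $D$ is a stopping set for both matrices. Its components have fewer than $\ell$ vertices, so $D\subseteq Z(M)$.

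Let $S$ be a connected stopping set for one of the two matrices, with $|S|<\ell$. Add to $S$ the components of $D$ that meet it or are adjacent to it. The result is connected and has no outside neighbor in $D$, so it is a stopping set for both matrices. Its size is at most $\ell+(d+1)\ell^2\le\delta_0n$, and hence less than $\ell$. Therefore $S\subseteq Z(M)\cap Z(M')$.
\end{proof}

Call $\hat\nu$ \emph{accurate} if the following holds for all $x,y\in\R^k$. The values of $\E\ip xb^2$ and $\E\ip ay^2$ under $\hat\nu$ are within a factor $1\pm q$ of the true ones. The values of $\PP(\ip xb\ne0)$ and $\PP(\ip ay\ne0)$ under $\hat\nu$ are within $q$ of the true ones. Put $\cE=\E\ip ab^2=\|M\|_F^2/n^2$.

\begin{theorem}\label{thm:tree}
One can assign a decoder to each $\hat\nu$ so that the following holds whenever $M\in\cM$ and $\hat\nu$ is accurate. Take two independent labeled trees, rooted at a row with label $a$ and at a column with label $b$. Then the decoded labels $\hat a,\hat b$ satisfy
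\begin{equation}\label{eq:treerisk}
\E\big(\ip ab-\ip{\hat a}{\hat b}\big)^2\le R_d\,\cE .
\end{equation}
Moreover, $\ip{\hat a}{\hat b}^2/\cE$ is bounded in terms of $k,\mu_0,\kappa$.
\end{theorem}

Its proof occupies the next subsection.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
First keep $J$ fixed. Consider the $2J$ vertices drawn in Step 2, together with two further uniform rows $i,i'$ and columns $j,j'$. For fixed $L$, their neighborhoods of radius $L$ are disjoint trees w.h.p. The graph is invariant under permutations of the rows and of the columns. So these neighborhoods, with their labels, are within $o(1)$ in total variation of independent truncated labeled trees.

By Lemma~\ref{lem:stop}, in both the graph and the tree, a view is determined by the connected stopping sets of size less than $L$ containing its root, except with probability $O(4^{-L})+o(1)$. Let $L\to\infty$ and apply Proposition~\ref{prop:Z}. It follows that, up to the choice of factorization, the views and true labels at our $2J+4$ vertices are within $o(1)$ of those in independent labeled trees. Step 2 makes the factorization depend only on $M$ and the retained labels.

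In a labeled tree, whether the root lies in a finite stopping set does not depend on its own label, and this event has probability at most $1/3$. The retained labels are therefore independent copies of $a$ and $b$, and their numbers tend to infinity with $J$. Hence $\hat\nu$ is accurate with probability tending to one as $J\to\infty$, uniformly in $M$. For the second moments this follows from Chebyshev's inequality, applied to the bounded rows of $\sqrt n\,U$ and $\sqrt n\,V$. For the probabilities it is the Vapnik--Chervonenkis uniform law of large numbers for hyperplanes in $\R^k$.

Let $X_{ij}=(M_{ij}-\ip{\hat a_i}{\hat b_j})^2/\cE$, and let $X$ be its average over all entries. Let $\rho$ be the left side of \eqref{eq:treerisk} divided by $\cE$, given the outcome of Step 2. Let $\mathcal A$ be the event that $\hat\nu$ is accurate and the conclusion of Proposition~\ref{prop:Z} holds. On $\mathcal A$, the $X_{ij}$ are bounded and $\rho\le R_d$. Asymptotic independence gives
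\[
\E[(X-\rho)^2;\mathcal A]=\E[(X_{ij}-\rho)(X_{i'j'}-\rho);\mathcal A]=o(1).
\]
So $X\le R_d+\gamma$ w.h.p.\ if $J\to\infty$ slowly enough.

It remains to consider Step 4. A row or column of a matrix in $\cM$ carries at most a fraction $1/(pn)$ of its squared norm. On an expander, Lemma~\ref{lem:core} and $\delta_0\le p/2$ thus show that $\|M\|_F$ and $\|M'\|_F$ differ by a factor of at most two. So the projection does not increase the loss, and $\cL\le25$ always. Both claims follow.
\end{proof}

\subsection{Bounding the risk on the tree. Proof of Theorem \ref{thm:tree}}\label{sec:tree}

Suppose first that $k=1$. Each label is nonzero with probability at least $p$. If an infinite path of nonzero labels starts at a child of the root, then the root lies in no finite stopping set, and its view is its label. This event has probability at least $1-\pi_d$ and is independent of that label. Returning zero on all other views gives \eqref{eq:treerisk}.

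From now on $k\ge2$, so $p\le1/2$ and $q_1\le2q$. In this subsection and Appendix~\ref{ap:class}, $O(\cdot)$ hides a factor at most $(2\mu_0k\kappa)^{C_1}$, and $c$ denotes a quantity at least $(2\mu_0k\kappa)^{-C_1}$, which may change from line to line. Here $C_1$ is an absolute constant that does not depend on $C_0$. By \eqref{eq:d}, each fixed positive power of $d$ used below dominates these factors, and $q$ is smaller than each fixed negative power of $d$ used below.

Rescale the entries so that $\E\ip ab^2=1$ under $\hat\nu$. Then $\cE=1+O(q)$. Give the spaces of row labels and of column labels the Hilbert norms
\[
\|x\|^2=\E\ip xb^2,\qquad\|y\|^2=\E\ip ay^2 ,
\]
respectively. Then $\E\|a\|^2=\E\|b\|^2=\cE$. Incoherence says that, for all $x,y$ and all values of the labels,
\begin{equation}\label{eq:inc}
\ip xb^2\le\|x\|^2/p,\qquad\ip ay^2\le\|y\|^2/p .
\end{equation}
In particular, $\|a\|^2,\|b\|^2\le\cE/p$. In orthonormal bases for these norms, the pairing $\ip\cdot\cdot$ has singular values $n/\sigma_l$, and the second moment matrices of $a$ and $b$ have eigenvalues $\sigma_l^2/n^2$. All these numbers lie between $c$ and $O(1)$. We state most facts for rows; they hold equally for columns.

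\subsubsection{Unresolved vertices and the basic decoder}

A \emph{witness} for a vertex $v$ is a finite subtree $S$ with top vertex $v$ such that, for each vertex of $S$, the labels of its children outside $S$ fail to span. Call $v$ \emph{unresolved} if it has a witness, and \emph{resolved} otherwise. Let $N_v$ be the space of vectors that pair to zero with the labels of all resolved children of $v$.

Restricting and joining witnesses shows that $v$ is unresolved exactly when $N_v\ne0$. The space $N_v$ depends only on the labels strictly below $v$. The witnesses for the root $o$ are the finite connected stopping sets containing it. So the component in the view from $o$ consists of the vertices reached from $o$ through unresolved vertices, and it is finite by Lemma~\ref{lem:stop}. For each such vertex $v$, the view determines $N_v$ and the label of $v$ modulo $N_v$.

For $x\ne0$ write $w(x)=\PP(\ip xb\ne0)$, and define $w(y)$ likewise. Call the line $\R x$ \emph{thin} if $w(x)\le p+p/(4k)$.

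\begin{lemma}\label{lem:null}
Take $r$ independent copies of $b$ and retain each independently with probability $1-z$. Let $N$ be the space of vectors that pair to zero with all retained copies, and let $\Pi$ be the orthogonal projection onto $N$.
\begin{enumerate}
\item[(a)] $\E\,\Pi\preceq(1-p+pz)^rI$. In particular, $\PP(N\ne0)\le k(1-p+pz)^r$.
\item[(b)] If $x,x'$ are linearly independent, then $\PP(\ip xb\ip{x'}b\ne0)\le w(x)+w(x')-2p$. Also $w(x)\ge p$, and there are at most $k$ thin lines.
\item[(c)] If $z=O(q)$ and $r\in\{d-1,d\}$, then $N$ is zero or a thin line except with probability at most $d^{-20}q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use the contraction behind the randomized Kaczmarz method \cite{SV}. By \eqref{eq:inc}, projecting $x$ onto the kernel of $\ip\cdot b$ lowers $\|x\|^2$ by at least $p\ip xb^2$, whose mean is $p\|x\|^2$. Do this successively for the retained copies. None of these projections changes $\Pi x$, so $\E\|\Pi x\|^2\le(1-p(1-z))^r\|x\|^2$.

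(b) For orthonormal $x_1,\dots,x_h$, the sum $\sum_l\ip{x_l}b^2$ has mean $h$ and is at most $1/p$. So it is nonzero with probability at least $hp$. The cases $h=1,2$ give the two inequalities. By \eqref{eq:inc}, unit vectors on distinct thin lines then have inner product at most $1/(2k)$ in absolute value. Any $k+1$ of them would have a diagonally dominant Gram matrix, which is impossible in dimension $k$.

(c) If $N\ne0$, it is already cut out by at most $k-1$ of the copies. There are at most $d^k$ choices for these. Condition on them, and suppose that the space they cut out is not a thin line. By the proof of (b), each other copy is retained and reduces this space with probability at least $(1-z)(p+p/(4k))\ge p+p/(8k)$. The probability in question is therefore at most
\[
d^k\Big(1-p-\frac p{8k}\Big)^{d-k}\le(2d)^kq\,\mathrm e^{-p(d-k)/(8k)}\le d^{-20}q.\qedhere
\]
\end{proof}

Let $z_h$ be the probability that a non-root vertex has a witness of height less than $h$, maximized over the two sides. Then $z_0=0$ and $z_{h+1}\le k(1-p+pz_h)^{d-1}$ by part (a). Induction gives $z_h\le2kq_1$. Hence every vertex is unresolved with probability at most $2kq_1$, and Lemma~\ref{lem:null} applies to each $N_v$ with $z=O(q)$.

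All our decoders return the true label at a resolved root. All of them end by projecting the estimate onto the ball of radius $2/\sqrt p$ in the norm computed from $\hat\nu$. This ball contains every label, so the projection multiplies the error by at most $1+O(q)$. It also gives the boundedness claimed in Theorem~\ref{thm:tree}. Both roots are unresolved with probability $O(q^2)$, so
\begin{equation}\label{eq:split}
\E\big(\ip ab-\ip{\hat a}{\hat b}\big)^2\le\E\|a-\hat a\|^2+\E\|b-\hat b\|^2+O(q^2).
\end{equation}
By \eqref{eq:pi}, our target satisfies
\begin{equation}\label{eq:target}
R_d\,\cE\ge2q+2dpq_1^2-O(q^2).
\end{equation}

The \emph{basic decoder} returns the point of $a+N_o$ of least $\hat\nu$-norm. Its error vector is $\Pi a+O(q)$, where $\Pi$ projects onto $N_o$, and it is zero when $N_o=0$. Thus
\begin{equation}\label{eq:basic}
\E\|a-\hat a\|^2=\E\|\Pi a\|^2+O(q^2)\le q+O(dq^2).
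\end{equation}
By \eqref{eq:split} and \eqref{eq:target}, we obtain \eqref{eq:treerisk} whenever the bound in \eqref{eq:basic} can be improved by $cd^{-10}q$ on one side.

Call a line \emph{light} if its value of $w$ under $\hat\nu$ is at most $p+2d^{-10}$. Light lines are thin, so each side has at most $k$ of them. We distinguish five cases. Each can be recognized from $\hat\nu$.

\subsubsection{Matrices that are easier at first order}

\paragraph{Case 1: one side has fewer than $k$ light lines.}
Say it is the side of row labels, and use the basic decoder. Let $z$ be the probability that a child of the root is unresolved, and put $\tilde q=(1-p+pz)^d=q+O(dq^2)$. A line that is not light has $w\ge p+d^{-10}$, so it lies in $N_o$ with probability at most $(1-d^{-10})\tilde q$. Lemma~\ref{lem:null} gives
\[
\E\dim N_o\le(k-d^{-10})\tilde q+kd^{-20}q .
\]
So the positive semidefinite operator $\tilde qI-\E\,\Pi$ has trace at least $d^{-10}q/2$. The label $a$ is independent of $\Pi$, and its second moment matrix is at least $cI$. Hence $\E\|\Pi a\|^2\le\tilde q\cE-cd^{-10}q$, which is the required improvement.

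\paragraph{Coordinates for the remaining cases.}
Now there are $k$ light lines on each side. Choose vectors $x_1,\dots,x_k$ and $y_1,\dots,y_k$ of unit $\hat\nu$-norm on them, and put
\[
\eta=\sum_s(w(x_s)-p)+\sum_t(w(y_t)-p),\qquad 0\le\eta=O(d^{-10}).
\]
By Lemma~\ref{lem:null}(b) and \eqref{eq:inc}, both families have Gram matrix $I+O(d^{-10})$. We use them as bases and write $a=\sum_sa_sx_s$ and $b=\sum_tb_ty_t$. For the rest of this section, subscripts on $a$ and $b$ denote these coordinates. Let $G_{st}=\ip{x_s}{y_t}$ and $Q=G^{-1}$. The singular values of $Q$ lie between $c$ and $O(1)$, and $\|Q\|_F^2=1+O(d^{-10})$.

Say that $a$ has \emph{type} $t$ if $\ip a{y_t}$ is the only nonzero number among $\ip a{y_1},\dots,\ip a{y_k}$. Its coordinate vector is then exactly $\ip a{y_t}$ times row $t$ of $Q$. Say that $a$ is \emph{mixed} if at least two of these numbers are nonzero. Likewise, $b$ of type $s$ is $\ip{x_s}b$ times column $s$ of $Q$. By Lemma~\ref{lem:null}(b),
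\begin{equation}\label{eq:types}
\PP(a\text{ is mixed})=O(\eta),\qquad\PP(a\text{ has type }t)=p+O(\eta).
\end{equation}
The variable $\|y_t\|^2/p-\ip a{y_t}^2$ is nonnegative. Its integral over $\{\ip a{y_t}\ne0\}$ is $\|y_t\|^2(w(y_t)/p-1)=O(d^{-10})$. By Markov's inequality, outside an event of probability $O(d^{-6})$,
\begin{equation}\label{eq:ideal}
a=0,\quad\text{or $a$ has some type $t$ and }\ a=\pm p^{-1/2}Q_{t,\cdot}+O(d^{-4}).
\end{equation}
Lemma~\ref{lem:null}(c) also gives, for a row $v$ with $r\in\{d-1,d\}$ children,
\begin{equation}\label{eq:line}
\PP(N_v=\R x_s)=(1-p)^r\big(1+O(d^{-9})\big).
\end{equation}
When $N_o=\R x_s$, the decoder knows $a^\circ=a-a_sx_s$ and has to estimate $a_s$. On this event the basic decoder has conditional mean squared error $\E a_s^2+O(d^{-10})$.

A \emph{signed row} of $Q$ is a row or its negative. Call $Q$ \emph{reflective} if negating any one coordinate of any row gives a vector within $1/d$ of a signed row, and the same holds for columns.

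\paragraph{Case 2: $Q$ is not reflective.}
Put $\tau=1/d$. Say that negating coordinate $s$ of the row $\rho$ gives a vector farther than $\tau$ from every signed row. A superscript $\circ$ denotes setting coordinate $s$ to zero. Comparison with $\pm\rho$ gives $|\rho_s|>\tau/2$ and $|\rho^\circ|>\tau/2$.

At most one other signed row $\rho'$ satisfies $|(\rho')^\circ-\rho^\circ|\le\tau/4$. Otherwise three distinct rows would lie within $\tau/4$ of a plane through the origin, contradicting $\sigma_{\min}(Q)\ge c$. If $\rho'$ exists, then $|\rho_s+\rho'_s|\ge3\tau/4$.

One of the radii $\tau/16$ and $3\tau/16$ therefore gives a ball $B$ around $\rho^\circ$ whose boundary is at distance at least $\tau/16$ from zero and from all projected signed rows. This ball is disjoint from $-B$. Let $\theta$ be the mean $s$-th coordinate of the one or two signed rows that project into $B$. Then $|\theta|\ge3\tau/8$.

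Modify the basic decoder on the event $N_o=\R x_s$. Estimate $a_s$ by $\pm\theta/\sqrt p$ if $\sqrt p\,a^\circ\in\pm B$, and by zero otherwise. By \eqref{eq:types} and \eqref{eq:ideal}, the conditional mean squared error falls by
\[
\sum_{\rho':\,(\rho')^\circ\in B}(2\theta\rho'_s-\theta^2)-O(d^{-4})\ \ge\ \theta^2-O(d^{-4})\ \ge\ d^{-2}/8 ,
\]
where the sum runs over signed rows, including $\rho$. By \eqref{eq:line}, this improves \eqref{eq:basic} by $cd^{-2}q$, which is enough.

\medskip
The following lemma, proved in Appendix~\ref{ap:class}, describes what is left.

\begin{lemma}\label{lem:class}
If $Q$ is reflective then, after renumbering its rows and columns, $Q=Q^*+O(1/d)$ with $Q^*$ block diagonal. Each block of $Q^*$ is a nonzero scalar or a nonzero multiple of a $2\times2$ Hadamard matrix.
\end{lemma}

\paragraph{Case 3: $Q^*$ is diagonal but $Q$ is not.}
Choose $s\ne t$ with $Q_{ts}\ne0$, and modify the basic decoder on the event $N_o=\R x_t$. If the known coordinates of $a$ have Euclidean norm at most $d^{-1/2}$, estimate $a_t$ by $a_sQ_{tt}/Q_{ts}$. Otherwise estimate it by zero.

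This is exact if $a=0$ or $a$ has type $t$. If $a$ has another type and satisfies \eqref{eq:ideal}, the estimate is zero and $a_t=O(1/d)$. In the remaining cases, of probability $O(d^{-6})$, the final projection keeps the error bounded. So the conditional mean squared error falls from at least $c$ to $O(d^{-2})$. This improves \eqref{eq:basic} by $cq$.

\subsubsection{Hadamard blocks}

\paragraph{Case 4: $Q^*$ has a $2\times2$ block.}
Here we compute the term of order $dq^2$. Let $A_{st}$ be the event that the root has exactly one unresolved child $j$, that $N_o=\R x_s$, and that $N_j=\R y_t$. Use the basic decoder outside these events.

By \eqref{eq:line} and Lemma~\ref{lem:null}(c), a child is unresolved with probability $z=kq_1(1+O(d^{-9}))$. Given that all children are resolved, Lemma~\ref{lem:null}(a) applies with no deletions. So this event contributes to $\E\|a-\hat a\|^2$ at most
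\begin{equation}\label{eq:allres}
(1-z)^dq+O(q^2)=q-kdqq_1+O(q^2).
\end{equation}
Similarly, $\PP(A_{st})=dq_1^2(1+O(d^{-9}))$. All other ways for the root to be unresolved have total probability $O(d^2q^3+d^{-19}q^2)=O(q^2)$.

The event $A_{st}$ is independent of the labels $a$ of the root and $b$ of $j$. On it the decoder knows $a^\circ=a-a_sx_s$, $b^\circ=b-b_ty_t$ and $\ip ab$. It computes
\[
h=\ip{x_s}{b^\circ},\qquad
\zeta=\ip ab-\ip{a^\circ}{b^\circ}=a_sh+a_sb_tG_{st}+b_t\ip{a^\circ}{y_t}.
\]
It estimates $a_s$ by $\lambda\zeta/h$ if $|h|\ge1/4$, and by zero otherwise. Here $\lambda=1$ if column $s$ and row $t$ of $Q^*$ belong to different blocks, $\lambda=0$ if they form a scalar block, and $\lambda=1/3$ if they belong to the same $2\times2$ block.

We first evaluate this rule in an ideal model. In that model $Q=Q^*$, each type has probability $p$, and \eqref{eq:ideal} holds without error or exception, for both $a$ and $b$. Let $e_s=\E a_s^2$ there; it is the squared norm of column $s$ of $Q^*$.
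\begin{itemize}
\item \emph{Different blocks.} Here $G_{st}=0$, so $h=\ip{x_s}b$, which is nonzero exactly when $b$ has type $s$. In that case $b_t=0$ and the estimate is exact. The mean squared error is $(1-p)e_s$.
\item \emph{A scalar block.} The mean squared error is $e_s=(1-p)e_s+pe_s$.
\item \emph{A $2\times2$ block, with columns $s,s'$ and rows $t,t'$.} Now $h=G_{st'}b_{t'}$ is nonzero exactly when $b$ has type $s$ or $s'$, which has probability $2p$. Suppose this happens. Unless $a$ has type $t$ or $t'$, we have $a_s=\zeta=0$. If it has one of these types, then
\[
\frac\zeta h=a_s(1+\varepsilon_1+\varepsilon_1\varepsilon_2),\qquad
\varepsilon_1=\frac{G_{st}b_t}{G_{st'}b_{t'}},\qquad
\varepsilon_2=\frac{a_{s'}G_{s't}}{a_sG_{st}} .
\]
The number $\varepsilon_1$ is $1$ or $-1$ according as $b$ has type $s$ or $s'$. The number $\varepsilon_2$ is $1$ or $-1$ according as $a$ has type $t$ or $t'$. So they are independent uniform signs, while $a_s^2$ is constant. Since $\E(2-\varepsilon_1-\varepsilon_1\varepsilon_2)^2/9=2/3$, the mean squared error is
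\[
(1-2p)e_s+\tfrac23\cdot2pe_s=(1-p)e_s+\tfrac13pe_s .
\]
\end{itemize}
In the ideal model, either $h=0$ or $|h|\ge1/2$. So the rule is $O(1)$-Lipschitz near the ideal values, and by \eqref{eq:types} and \eqref{eq:ideal} the true mean squared errors exceed these by at most $O(1/d)$.

Let $W\ge c$ be the sum of $e_s$ over the columns in $2\times2$ blocks. Each such column shares its block with two rows, and $\sum_se_s=1+O(1/d)$. So the errors, summed over $s$ and $t$, are at most $k(1-p)+p(1-W/3)+O(1/d)$. Multiply by $\PP(A_{st})$ and add \eqref{eq:allres}. Since $q=(1-p)q_1$, the terms containing $k$ cancel, and
\[
\E\|a-\hat a\|^2\le q+dpq_1^2(1-W/3)+O(q^2).
\]
The same holds for columns. The saving $dpq_1^2W/3\ge cdq^2$ dominates the terms $O(q^2)$, so \eqref{eq:split} and \eqref{eq:target} give \eqref{eq:treerisk}.

\subsubsection{The extremal case}

\paragraph{Case 5: $Q$ is diagonal.}
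This case contains the block matrices, so every error term must be proportional to $\eta$, which may be zero. Now $\ip ab=\sum_tG_{tt}a_tb_t$, and a label has type $t$ exactly when its only nonzero coordinate is the $t$-th.

We define an estimate at every vertex $v$, working upward through each finite cluster of unresolved vertices. Coordinate $t$ is set by the first rule that applies.
\begin{enumerate}
\item[(i)] If coordinate $t$ vanishes on $N_v$, use its true value, which the resolved children determine.
\item[(ii)] If some unresolved child has an estimate of type $t$, treat that estimate as its label and solve for coordinate $t$ from the entry on the connecting edge. If there are several such children, average the results.
\item[(iii)] Use zero. In this case we say that $v$ \emph{misses} $t$.
\end{enumerate}
Whether $v$ misses $t$ is independent of its own label. A resolved vertex misses nothing.

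Call a vertex \emph{wrong} if its estimate is neither its label nor zero. If $v$ has no wrong child, all coordinates that it does not miss are correct. So a wrong vertex is unresolved, and it either is mixed or has a wrong child. Let $\omega$ be the probability that a non-root vertex is wrong, maximized over the sides. Given the subtree of one child, the other resolved children fail to span with probability $O(q)$, by Lemma~\ref{lem:null}(a). Hence $\omega\le O(\eta q)+O(dq)\omega$, so $\omega=O(\eta q)$. For every vertex $v$ it follows that
\begin{equation}\label{eq:wrong}
\PP(v\text{ is unresolved, and is mixed or has a wrong child})=O(\eta q).
\end{equation}

Next we bound the probability of a miss. Let $\bar u\le2kq_1$ be its maximum over the coordinates and over non-root vertices of both sides. Let $v$ be a row with $r\in\{d-1,d\}$ children. Call a child \emph{useful} if it is resolved with nonzero coordinate $t$, or unresolved with an estimate of type $t$. Outside the event in \eqref{eq:wrong}, a child is useful whenever its coordinate $t$ is nonzero and it does not miss $t$. So the children are independently useful with probability at least $w(x_t)(1-\bar u)-O(\eta q)$.

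Suppose that $v$ misses $t$ although it has a useful child. This child must be resolved and mixed. Some $x\in N_v$ has nonzero coordinate $t$. Since $x$ pairs to zero with that child, it has another nonzero coordinate $t'$. Then no resolved child has type $t$ or $t'$. By \eqref{eq:types}, a union bound over the child and $t'$ bounds the probability of this by
\[
O(d\eta)\big(1-2p+O(\eta+q)\big)^{d-2}\le O(d\eta)(1-p)^{2(d-2)}=O(d\eta q^2).
\]
Consequently,
\begin{equation}\label{eq:miss}
\PP(v\text{ misses }t)\le\big(1-w(x_t)(1-\bar u)\big)^r+O(d\eta q^2).
\end{equation}
The same holds for columns, with $w(y_t)$.

The map $\varphi(x)=(1-p+px)^{d-1}$ sends $[0,2kq_1]$ into itself, with slope at most $1/2$. Its fixed point there is the number $u$ of Section~\ref{sec:form}. Taking $r=d-1$ in \eqref{eq:miss} gives $\bar u\le\varphi(\bar u)+O(d\eta q^2)$, and so $\bar u\le u+O(d\eta q^2)$.

Now take $r=d$. For $p\le w\le p+\eta$, the derivative of $(1-w(1-u))^d$ in $w$ is at most $-dq/2$. So the probabilities $\alpha_t$ and $\beta_t$ that the row root and the column root miss $t$ satisfy
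\begin{equation}\label{eq:rootmiss}
\alpha_t\le\pi_d-\tfrac12dq\,(w(x_t)-p)+O(\eta q),\qquad
\beta_t\le\pi_d-\tfrac12dq\,(w(y_t)-p)+O(\eta q).
\end{equation}

Finally we bound the risk directly. There is no error if both roots are resolved. Discard the event in \eqref{eq:wrong} at each root, and the event that one root is mixed and the other is unresolved. These contribute $O(\eta q)$. In what remains, an error occurs only if both roots have the same type $t$ and one of them misses $t$, and the estimated entry is then zero. Put $\cE_t=\E[\ip ab^2;\ a,b\text{ have type }t]$. Then $\cE_t\ge c$ by \eqref{eq:ideal}, and $\sum_t\cE_t\le\cE$. By independence and \eqref{eq:rootmiss},
\begin{align*}
\E\big(\ip ab-\ip{\hat a}{\hat b}\big)^2
&\le\sum_t\cE_t\big(1-(1-\alpha_t)(1-\beta_t)\big)+O(\eta q)\\
&\le R_d\,\cE-cd\eta q+O(\eta q)\ \le\ R_d\,\cE .
\end{align*}
This completes the proof of Theorem~\ref{thm:tree}. \qed

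\section{Conclusions and Open Questions}\label{sec:concl}

In the setting of \cite{GLZ}, the best accuracy attainable from $dn$ entries is a percolation probability once $d$ is large, and a random regular graph attains it. Three questions remain.

The first is computational. Step 1 of our estimator is a nonconvex feasibility problem, and we prove no polynomial bound on its cost. We do not know whether a linear time algorithm, such as a variant of $\mathcal{TAM}$ that reuses one graph, can reach $R_d$.

The second concerns the range of $d$. The lower bound holds from degree of order $\mu_0k\log(2\mu_0k)$, while the upper bound requires \eqref{eq:d}. Since $R_d$ does not involve $\kappa$, one may ask whether the formula holds with no bound on the condition number.

The third concerns uniform sampling. Corollary~\ref{cor}(c) shows that its error exponent is strictly worse than the optimal one. This is consistent with the conjecture in \cite{GLZ} about uniform sampling, which concerns only the order of the sample size. It would be interesting to know whether the exact risk there is given by percolation on a Poisson tree.

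\appendix

\section{Proof of Lemma \ref{lem:core}}\label{ap:core}

We extract a well conditioned core by deleting vertices, in the manner of \cite{AK}. On the core we apply a version of the spectral gap estimate in \cite[Section 4.3]{GLZ}. Note first that, by $P2$ and \eqref{eq:d},
\begin{equation}\label{eq:sparse}
\text{a set of $s\le\delta_0n$ vertices spans at most $2\sqrt d\,s$ edges.}
\end{equation}

Let $g_j$ be the rows of $\sqrt n\,V$ for $M$, and let $f_i$ be the rows of $\sqrt n\,U'$ for $M'$. Both families have second moment matrix $I$ and squared norms at most $1/p$. Write $M_{ij}=\ip{a_i}{g_j}$ and $M'_{ij}=\ip{f_i}{b'_j}$.

Apply $P1$ to the matrices $g_jg_j^T-I$, whose squared Frobenius norms sum to at most $n/p^2$. It shows that $\sum_{j\sim i}g_jg_j^T\succeq(d/2)I$ for all but $36n/(p^2d)$ rows $i$. The analogous statement holds for the columns and the $f_i$. Delete these exceptional vertices. Their number $s_0$ is at most $\delta_0n/2$.

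Next, repeatedly delete any vertex with more than $pd/4$ deleted neighbors. If $s_0>0$ and $s_0$ further vertices were deleted, we would have $2s_0$ vertices spanning more than $pds_0/4$ edges, contrary to \eqref{eq:sparse}. So at most $\delta_0n$ vertices are deleted in all. From now on all indices and sums are restricted to the surviving vertices. For these,
\begin{equation}\label{eq:gram}
\sum_{j\sim i}g_jg_j^T\succeq\frac d4I,\qquad\sum_{i\sim j}f_if_i^T\succeq\frac d4I .
\end{equation}

By least squares, choose a matrix $\Gamma$ such that $\alpha_i=a_i-\Gamma f_i$ satisfies $\sum_i\alpha_i\otimes f_i=0$. Put $\beta_j=b'_j-\Gamma^Tg_j$. Agreement on an edge says that $\ip{\alpha_i}{g_j}=\ip{f_i}{\beta_j}$. Let $T$ be the sum of the squares of these numbers over the edges, and let $A=\max(\sum_i|\alpha_i|^2,\sum_j|\beta_j|^2)$. By \eqref{eq:gram}, $P1$ and the Cauchy--Schwarz inequality,
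\[
\frac d4A\le T=\sum_{i\sim j}\ip{\alpha_i\otimes f_i}{g_j\otimes\beta_j}\le\frac{3\sqrt d}pA .
\]
Since $d>144/p^2$, this forces $A=0$.

By incoherence, at least $pn>\delta_0n$ row labels of $M$ lie outside any hyperplane. So the surviving $a_i=\Gamma f_i$ span $\R^k$, and $\Gamma$ is invertible. The factorization $(\Gamma f_i,\Gamma^{-T}b'_j)$ of $M'$ agrees with $(a_i,g_j)$ at every surviving vertex. \qed

\section{Proof of Lemma \ref{lem:stop}}\label{ap:stop}

We work in the configuration model, in which the $dn$ half-edges on each side are matched uniformly. It gives a simple graph with probability bounded below in terms of $d$, and conditionally on this it gives $\mathbb G_d(n,n)$; see \cite{Wormald}. This accounts for $K_d$.

Let $S\ni v$ be a connected stopping set of size $s$ in an expander, and put $r=\lfloor8\sqrt d\rfloor$. By \eqref{eq:sparse}, at least half of its vertices have at most $r$ neighbors in $S$. At least $s/4$ of those lie on one side. So the following objects exist.
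\begin{itemize}
\item A tree with $s$ vertices rooted at $v$, specified by the half-edges that lead to children. By \eqref{eq:trees} there are at most $(\mathrm ed)^s$ choices.
\item A set $W$ of at least $s/4$ tree vertices, all on one side. There are at most $2^s$ choices.
\item For each $w\in W$, a set of at most $r$ half-edges at $w$, including those in the tree, such that the other half-edges lead to labels that fail to span. There are at most $(d+1)^r$ choices for each $w$.
\end{itemize}

Fix these choices and reveal the tree edges. Discard the outcome if it is inconsistent with the choices. Otherwise reveal, one by one, the partners of the half-edges at $W$ that are outside the chosen sets. Each is still unmatched when its turn comes, because $W$ lies on one side.

At most $ds\le\delta_0dn$ pairs are revealed in all, and at least $pn$ labels on the other side lie outside any proper subspace. So, until the labels found at $w$ span, each new one raises their rank with conditional probability at least $p-\delta_0\ge p/2$. They fail to span with conditional probability at most $d^k(1-p/2)^{d-r-k}$. By \eqref{eq:d},
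\[
(d+1)^rd^k(1-p/2)^{d-r-k}\le\mathrm e^{-pd/4}.
\]
The union bound is therefore at most $(2\mathrm ed)^s\mathrm e^{-pds/16}\le4^{-s}$.

In the labeled tree, $s$ vertices span fewer than $s$ edges and the labels are independent. The same count then applies for every $s$. \qed

\section{Proof of Lemma \ref{lem:class}}\label{ap:class}

Let $\sigma=\sigma_{\min}(Q)\ge c$. Distinct signed rows are at distance at least $\sigma$. Negate coordinate $s$ of a row $\rho$. If the result is within $1/d$ of $\rho$, then $|\rho_s|\le1/(2d)$. Otherwise it is within $1/d$ of another signed row, and $|\rho_s|\ge\sigma/3$.

Let $Q'$ be obtained by setting the entries of the first kind to zero. Then $Q'=Q+O(1/d)$ is invertible. Any change of signs in a row of $Q'$ takes at most $k$ single negations. So it gives a vector within $O(1/d)$ of a signed row of $Q'$, which must have the same support.

A row with $h$ nonzero entries has $2^h$ sign patterns, at mutual distances at least $2\sigma/3$. Hence at least $2^{h-1}$ rows of $Q'$ share its support. These rows are linearly independent, so $2^{h-1}\le h$ and $h\le2$. The same holds for columns.

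If a row has two nonzero entries, a second row has the same support, and these two rows contain all nonzero entries of the two columns. So they form a $2\times2$ block, with rows $(\alpha,\beta)$ and $\pm(\alpha,-\beta)+O(1/d)$. The same description of its columns gives $|\alpha|=|\beta|+O(1/d)$. The block is thus within $O(1/d)$ of a multiple of a Hadamard matrix. A column with two nonzero entries lies in such a block for the same reason. Every other row and column has exactly one nonzero entry, and these give the scalar blocks. \qed

\end{document}
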